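\documentclass[11pt, onecolumn, draftcls]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof: }}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\T}{{\cal T}}
\newcommand{\C}{{\cal C}}
\newcommand{\J}{{\cal J}}
\newcommand{\Mn}{{\cal M}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Parisi Formula for Sparse Least Squares and the Exact Threshold of Joint Typicality Decoding with Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares estimation under a non-convex separable constraint, for an i.i.d.\ Gaussian measurement matrix and Gaussian noise, when the number of measurements is proportional to the dimension. For real or complex signals whose empirical distribution and energy converge, we prove a variational formula of Parisi type for the smallest attainable residual. It gives the exact limit of the ${\cal L}_0$ constrained (best subset) least squares problem at linear sparsity, when there are more than a constant $C>1$ measurements per selected column. As a consequence, we determine the critical number of measurements for the joint typicality decoder of Ak\c{c}akaya and Tarokh, with a fixed tolerance, to recover a given fraction of the support or of the energy. Above it, for a small tolerance, every typical index set is accurate. Below it, an inaccurate typical set exists. Both statements hold with probability exponentially close to one.
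\end{abstract}

\section{Introduction}

Let $\F$ be the real or the complex field, and suppose that a vector ${\bf x}\in\F^M$ with $L$ non-zero entries is observed through
\begin{equation}\label{model}
{\bf y}={\bf Ax}+{\bf n},
\end{equation}
where ${\bf A}$ is an $N\times M$ Gaussian matrix and ${\bf n}$ is Gaussian noise of variance $\nu^2$. The fit of a candidate support $\J$ is measured by
$$\Res(\J)=\frac1N\|{\bf \Pi}^\perp_{{\bf A}_\J}{\bf y}\|^2,$$
the normalized squared distance from ${\bf y}$ to the span of the columns indexed by $\J$. Two basic decoders use this statistic. The closest subspace decoder \cite{Wainwright}, known in statistics as best subset selection, minimizes it over sets of size $L$. The joint typicality decoder of Ak\c{c}akaya and Tarokh \cite{AT} accepts a set of size $L$ if its residual is close to $(N-L)\nu^2/N$. Neither uses a prior for the signal.

Ak\c{c}akaya and Tarokh proved that, when $L$ is proportional to $M$ and the signal energy is constant, $N=O(L)$ measurements allow their decoder to recover most of the energy. They proved the same for most of the support if the non-zero entries are of comparable size. Their constants come from a union bound over the candidate supports. Reeves and Gastpar \cite{RG} gave much better bounds for the closest subspace decoder, and Tune, Bhaskaran and Hanly \cite{TBH} treated subgaussian matrices. To find the exact constants, one has to compute the minimum of exponentially many strongly dependent residuals.

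Exact asymptotics in this regime are known for convex estimators \cite{BM,TOH} and for Bayes estimation with the correct prior \cite{RP,BMDK}. In both cases the answer is replica symmetric. For non-convex estimators, replica calculations were made in \cite{RFG,BMS,ONOK}, and they indicate that replica symmetry fails for the ${\cal L}_0$ problem. Related formulas arise in Stojnic's lifted random duality theory \cite{Stojnic}. To our knowledge, no formula for the limit of the best subset residual has been proved.

In this paper we prove such a formula, for a general class of separable constraints, and deduce the exact threshold of the joint typicality decoder. The framework is that of mean field spin glasses: Guerra's interpolation \cite{Guerra}, with a Poisson number of constraints as in \cite{FL}, the cavity scheme of Aizenman, Sims and Starr \cite{ASS}, and Panchenko's ultrametricity theorem \cite{Ultra,Book}. Least squares couples rows to columns, and for such bipartite models the general theory provides a one-sided bound and a critical point representation \cite{Mourrat,CM}. Our bounds match because the cost of one measurement is a convex function of the \emph{quantile function} of the overlap (Lemma \ref{convex}). Convexity in this variable was used by Chen, Issa and Mourrat \cite{CIM} for multi-species models with centered Ising spins. Here it is needed only on the side of the measurements, so the signal and the constraint need no symmetry or convexity.

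Section \ref{sec:results} states the formula and its consequences. Section \ref{sec:ach} shows that no admissible estimate fits the data better than the formula predicts, and Section \ref{sec:conv} shows that some estimate fits that well. Section \ref{sec:dec} derives the results for the two decoders.

\section{Main Results}\label{sec:results}

Let $\vartheta=1$ if $\F={\mathbb R}$ and $\vartheta=2$ if $\F={\mathbb C}$. In (\ref{model}), the entries of ${\bf A}$ and ${\bf n}$ are independent centered Gaussians of variance $1$ and $\nu^2>0$ respectively, circularly symmetric in the complex case. We let $M\to\infty$ with
$$\vartheta N/M\to\omega\in(0,\infty).$$
An event has \emph{overwhelming probability} if its probability is at least $1-e^{-cM}$ for some $c>0$ and all large $M$. A Gaussian vector or matrix over $\F$ is \emph{standard} if its real coordinates are i.i.d.\ ${\cal N}(0,1)$.

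The signals ${\bf x}={\bf x}^{(M)}$ are deterministic, and need not be sparse unless this is stated. Put $u_i=\sqrt M x_i$. Each coordinate has a deterministic weight $\ell_i\ge0$, with $\sum_i\ell_i=M$, and the loss of an index set is
$$D(\J)=\frac1M\sum_{i\notin\J}\ell_i.$$
For a vector, $D$ denotes the loss of its support. Two of the criteria in \cite{AT} have this form:
\begin{align*}
\textrm{Error Metric 2 (missed support):}&\qquad \ell_i=(M/L)\,{\mathbb I}(x_i\ne0),\\
\textrm{Error Metric 3 (missed energy):}&\qquad \ell_i=M|x_i|^2/\|{\bf x}\|^2.
\end{align*}
We assume the following throughout.

\emph{Assumption A.} The empirical distribution of the pairs $(u_i,\ell_i)$ converges weakly to the law of a pair $(U,\Lambda)$, with $\|{\bf x}\|^2\to\E|U|^2<\infty$ and $\E\Lambda=1$.

Fix $\kappa>0$, $d\in[0,1)$, and a cost $\phi:\F\to[0,\infty)$ with $\phi(0)=0$ and $\sup_a\phi(a)/(1+|a|)<\infty$. Examples are ${\mathbb I}(a\neq0)$ and $|a|^p$ for $0<p\le1$. An estimate $\hat{\bf x}$ is \emph{admissible} if
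$$\frac1M\sum_i\phi(\sqrt M\hat x_i)\le\kappa\qquad\textrm{and}\qquad D(\hat{\bf x})\ge d.$$
The second condition is void for $d=0$. For $d>0$ it restricts attention to inaccurate estimates. For $S\subset[0,\infty)$ let
$${\cal R}_M(S)=\inf\Big\{\frac1N\|{\bf y}-{\bf A}\hat{\bf x}\|^2:\ \hat{\bf x}\textrm{ admissible},\ \|{\bf x}-\hat{\bf x}\|^2\in S\Big\},\qquad \inf\emptyset=\infty.$$

We now define the limit. For $\rho\ge0$, let $\Theta_\rho$ be the set of non-negative, non-decreasing step functions on $[0,\rho)$. Thus $\theta=\theta_j$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_k=\rho$, and $k=0$ if $\rho=0$. Put
\begin{equation}\label{hs}
h(t)=1+\int_t^\rho\theta,\qquad s(t)=\frac{\nu^2}{h(0)^2}+\int_0^t\frac1{h^2},\qquad
\C(\theta)=\frac{2\nu^2}{h(0)}+\rho+\int_0^\rho\frac1h-s(\rho).
\end{equation}
For a function $f$ on $\F^m$ and a standard Gaussian ${\bf g}\in\F^m$, set $f_k=f$ and
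\begin{equation}\label{rec}
f_j({\bf z})=\frac1{\theta_j}\log\E\exp\Big[\theta_jf_{j+1}\Big({\bf z}+\sqrt{\omega(s(t_{j+1})-s(t_j))}\,{\bf g}\Big)\Big],\qquad
\T_\theta f=\E f_0\big(\sqrt{\omega s(0)}\,{\bf g}\big).
\end{equation}
A step with $\theta_j=0$ is a plain expectation, and the value $+\infty$ is allowed. For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ with $\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$, define a function of $z\in\F$ by
\begin{equation}\label{term}
f_\lambda(z;u,\ell)=\sup_{a\in\F}\Big\{\re\bar z(u-a)-\lambda_0|u-a|^2-\lambda_1\phi(a)+\lambda_2\ell\,{\mathbb I}(a=0)\Big\}.
\end{equation}
Finally, let
\begin{align}
\Psi_\theta&=\inf_\lambda\Big\{\E\,\T_\theta f_\lambda(\cdot\,;U,\Lambda)+\lambda_0\rho+\lambda_1\kappa-\lambda_2d\Big\},\label{Psi}\\
E(\rho)&=\sup_{\theta\in\Theta_\rho}\Big\{\C(\theta)-\frac2\omega\Psi_\theta\Big\}.\label{Erho}
\end{align}

\begin{thm}\label{thm1} (Lower bound on the residual) Let $S\subset[0,\infty)$ be compact and let $E'<\inf_{\rho\in S}E(\rho)$. Then ${\cal R}_M(S)\ge E'$ with overwhelming probability.
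\end{thm}
\begin{pf} See Section \ref{pf1}. \end{pf}

\begin{thm}\label{thm2} (Matching upper bound) Let $S$ be relatively open in $[0,\infty)$ and let $E'>\inf_{\rho\in S}E(\rho)$. Then ${\cal R}_M(S)\le E'$ with overwhelming probability.
\end{thm}
\begin{pf} See Section \ref{pf2}. \end{pf}

For the ${\cal L}_0$ problem, let $L=\lfloor M/\beta\rfloor$ and $N/L\to C$, where $\beta>1$ and $C>1$. Take $\phi(a)={\mathbb I}(a\ne0)$, $\kappa=1/\beta$ and $\omega=\vartheta C/\beta$. Then (\ref{term}) becomes
$$f_\lambda(z;u,\ell)=\max\Big\{\frac{|z|^2}{4\lambda_0}-\lambda_1,\ \ \re\bar zu-\lambda_0|u|^2+\lambda_2\ell\Big\}.$$
For these choices we write $E_*(C,d)=\inf_{\rho\ge0}E(\rho)$.

\begin{coro}\label{bss} (Best subset residual) For $\beta>1$, $C>1$ and $d\in[0,1)$, the number $E_*(C,d)$ is finite. For every $\eta>0$, with overwhelming probability,
$$\Big|\min\{\Res(\J):|\J|\le L,\ D(\J)\ge d\}-E_*(C,d)\Big|\le\eta.$$
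\end{coro}
\begin{pf} See Section \ref{sec:dec}. \end{pf}

Following \cite{AT}, a set $\J$ of size $L$ is \emph{$\delta$-typical} if $|\Res(\J)-(N-L)\nu^2/N|<\delta$. (The rank condition imposed there holds almost surely.) As in the analysis of \cite{AT}, the joint typicality decoder is \emph{in error} if the true support is not $\delta$-typical, or if some $\delta$-typical set has $D(\J)\ge d$. Define
\begin{equation}\label{Cstar}
C_*(d)=\inf\big\{C>1:\ E_*(C,d)>(1-1/C)\nu^2\big\}\in[1,\infty].
\end{equation}

\begin{thm}\label{thm3} (Exact threshold for Error Metrics 2 and 3) Let $\|{\bf x}\|_0=L=\lfloor M/\beta\rfloor$ with $\beta>2$. Let the weights be those of Error Metric 2 or 3, let $d\in(0,1)$, and let $N/L\to C>1$.
\begin{itemize}
\item If $C>C_*(d)$, then for every sufficiently small fixed $\delta>0$ the probability of error tends to $0$ exponentially fast in $M$.
\item If $C<C_*(d)$, then for every fixed $\delta>0$ it tends to $1$ exponentially fast in $M$.
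\end{itemize}
\end{thm}
\begin{pf} See Section \ref{sec:dec}. \end{pf}

\begin{coro}\label{ml} (Closest subspace decoder) Let $\beta>1$, $C>1$ and $d_*=\sup\{d\in[0,1):E_*(C,d)=E_*(C,0)\}$. Call a set of size at most $L$ \emph{$\delta$-optimal} if its residual is within $\delta$ of the minimum over such sets. If $d_*<d<1$, then for some $\delta>0$ all $\delta$-optimal sets have loss less than $d$. If $0\le d<d_*$, then for every $\delta>0$ some $\delta$-optimal set has loss at least $d$. Both statements hold with overwhelming probability.
\end{coro}
\begin{pf} By Corollary \ref{bss}, $E_*(C,d)$ is non-decreasing in $d$. Compare the conclusions of that corollary at $d$ and at $0$. \end{pf}

\subsection{Discussion of the Results}

Theorems \ref{thm1} and \ref{thm2} identify $E(\rho)$ as the best residual attainable at squared error $\rho$. Taking $d=0$, it follows that with overwhelming probability the squared error of a constrained least squares estimate lies outside any given compact set $S$ with $\inf_SE>\inf_{[0,\infty)}E$. Each choice of $\theta$ and $\lambda$ bounds $E(\rho)$ from below in terms of finitely many nested Gaussian integrals over $\F$.

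Theorem \ref{thm3} replaces the sufficient constants of \cite{AT} by the exact one, for each limiting signal distribution. In particular, $C_*(d)$ is finite whenever the achievability theorems of \cite{AT} apply. With ${\bf x}={\bf 0}$, $\ell_i=1$ and $d=0$, Corollary \ref{bss} gives the exact distortion of the best $L$-term approximation of a Gaussian vector in a Gaussian frame. A lower bound for arbitrary frames was given in \cite{AT0}.

These results concern the stated decoders, and a decoder that uses a prior may need fewer measurements. We do not prove that the minimizing $\rho$ is unique, or that the loss of the exact best subset converges. We make no claim about efficient decoding.

\section{Achievability Proofs}\label{sec:ach}

\subsection{Notation}

The matrix ${\bf G}=\sqrt\vartheta{\bf A}$ and the vector ${\bf g}=\sqrt\vartheta\,{\bf n}/\nu$ are standard. For ${\bf v}\in\F^M$ and $V\subset\F^M$ put
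$${\bf r}({\bf v})=\frac{{\bf Gv}}{\sqrt M}+\nu{\bf g},\qquad \Mn(V)=\inf_{{\bf v}\in V}\frac{\|{\bf r}({\bf v})\|^2}{\vartheta N},\qquad f_V({\bf z})=\sup_{{\bf v}\in V}\re{\bf z}^*{\bf v}.$$
If ${\bf v}={\bf u}-\sqrt M\hat{\bf x}$, then $\|{\bf r}({\bf v})\|^2=\vartheta\|{\bf y}-{\bf A}\hat{\bf x}\|^2$. We call the coordinates $r_i({\bf v})$ \emph{rows}. The sphere of radius $\sqrt{\rho m}$ in $\F^m$ is denoted by $\Sp_m$, and $K$ denotes constants independent of the dimension.

Two elementary facts will be used for sets $V$ in a ball of radius $K\sqrt M$. First, $\sqrt{\Mn(V)}$ is an $O(M^{-1/2})$-Lipschitz function of $({\bf G},{\bf g})$. Hence $\Mn(V)$ is within any fixed $\eta$ of its mean with overwhelming probability. Second, the event
$${\cal E}_0=\{\|{\bf G}\|_{\rm op}+\|{\bf g}\|\le K\sqrt M\}$$
has overwhelming probability for large $K$. On it, moving $V$ by Hausdorff distance $\eta\sqrt M$ changes $\Mn(V)$ by $O(\eta)$.

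The operator $\T_\theta$ is monotone, commutes with the addition of constants, and is invariant under permutations of the coordinates. It is additive over functions of disjoint groups of coordinates.

\begin{lem}\label{Tprop} Consider non-empty subsets of the ball of radius $K\sqrt m$ in $\F^m$.
\begin{itemize}
\item[(a)] Moving $V$ by Hausdorff distance $\eta\sqrt m$ changes $\T_\theta f_V/m$ by $O(\eta)$, uniformly in $\theta\in\Theta_\rho$ and $m$.
\item[(b)] On $\{\theta\in\Theta_\rho:\theta\le\tau\}$, both $\C(\theta)$ and $\T_\theta f_V/m$ are Lipschitz for the $L^1$ norm, uniformly in $V$ and $m$.
\item[(c)] For fixed $\theta$, a bounded number of sets $V_j$, and any numbers $c_j$,
$$\T_\theta\max_j(f_{V_j}+c_j)\le\max_j(\T_\theta f_{V_j}+c_j)+O(\sqrt m).$$
\end{itemize}
\end{lem}
\begin{pf} The recursion (\ref{rec}) solves $\partial_tF+\frac{\omega}{2h^2}(\Delta F+\theta\|\nabla F\|^2)=0$ with $F(\rho,\cdot)=f_V$, and it preserves the Lipschitz constant $K\sqrt m$. It\^o's formula gives the representation of Auffinger and Chen \cite{AC},
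$$\T_\theta f_V=\sup_{\xi}\E\bigg[f_V\Big(\frac{\sqrt\omega\,\nu}{h(0)}{\bf g}+\int_0^\rho\frac{\sqrt\omega}{h}\,d{\bf B}+\int_0^\rho\frac{\omega\theta}{h^2}\,\xi\,dt\Big)-\frac12\int_0^\rho\frac{\omega\theta}{h^2}\|\xi\|^2dt\bigg].$$
Here ${\bf B}$ is a standard Brownian motion, and $\xi$ ranges over adapted processes with $\|\xi\|\le K\sqrt m$.

Since $h\ge1$ and $\int\theta/h^2=1-1/h(0)\le1$, the argument of $f_V$ has expected norm $O(\sqrt m)$. This proves (a). Part (b) follows from the same representation and (\ref{hs}), because changing $\theta$ by $\eps$ in $L^1$ changes $h$ by at most $\eps$ everywhere. For (c), move the maximum through (\ref{rec}) one step at a time. A step with $\theta_j>0$ costs $O(1)$, on bounding a maximum by a sum. A plain expectation costs $O(\sqrt m)$, by the Gaussian Poincar\'e inequality. \end{pf}

\subsection{The Cost of One Measurement}

Fix $\rho>0$ and an inverse temperature $\tau>0$. For a probability measure $\zeta$ on $[0,\rho]$, put $\theta(t)=\tau\zeta([0,t])$ and define $h=h_\zeta$ and $s=s_\zeta$ by (\ref{hs}). We set $s(t)=s(0)$ for $t<0$. Let $q:(0,1)\to[0,\rho]$ be the quantile function of $\zeta$, and let
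$$\Gamma(\zeta)=\frac{\nu^2}{h(0)}+\int_0^\rho\frac1h\ \le\ \nu^2+\rho.$$
Integration by parts gives $\int\theta s\,dt=\Gamma(\zeta)-s(\rho)$ and $\int t\theta h^{-2}dt=\rho-\int h^{-1}$. Therefore
\begin{equation}\label{Cid}
\C(\theta)=\Gamma(\zeta)+\int_0^\rho\theta\,d(ts(t))=\Gamma(\zeta)+\tau\Big(\rho s(\rho)-\int_0^1q\,s(q)\Big).
\end{equation}

\begin{lem}\label{convex} (Convexity) If $\tilde\zeta$ is a probability measure on $[0,\rho]$ with quantile function $\tilde q$, then
$$\Gamma(\tilde\zeta)\ge\Gamma(\zeta)+\tau\int_0^1(\tilde q-q)\,s_\zeta(q).$$
\end{lem}
\begin{pf} Write $\tilde h=h_{\tilde\zeta}$. We have
$$h(t)=1+\tau\int_0^1\big(\rho-\max\{t,q(p)\}\big)\,dp,$$
which is concave in $q$. In particular,
$$h(t)-\tilde h(t)\ge\tau\int_0^1{\mathbb I}(q>t)(\tilde q-q),\qquad h(0)-\tilde h(0)=\tau\int_0^1(\tilde q-q).$$
Insert these in the inequality $1/\tilde h\ge1/h+(h-\tilde h)/h^2$. Integrate over $t$, and add $\nu^2$ times the inequality at $t=0$. \end{pf}

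Call $\zeta$ \emph{discrete} if its support is a finite set $0=t_0<\dots<t_k=\rho$. Discrete measures are weakly dense. For such a measure let $\zeta_j=\zeta([0,t_j])$, and let $(w_\alpha)_{\alpha\in{\mathbb N}^k}$ be the Ruelle probability cascade with parameters $\zeta_0<\dots<\zeta_{k-1}$. These are random probability weights on the leaves of an infinitely branching tree of depth $k$. We write $\alpha\wedge\alpha'$ for the depth of the last common ancestor of two leaves.

Attach independent Gaussian vectors to all the vertices, including the root. Let $F(\alpha)$ be a fixed function of the vectors on the path to $\alpha$, with at most linear growth above and quadratic growth below. Put $F_k=F$ and $F_j=\zeta_j^{-1}\log\E_je^{\zeta_jF_{j+1}}$, where $\E_j$ integrates the vector at depth $j+1$. We use two standard facts (\cite[Chs.~2 and 4]{Book}, \cite{PT}).
\begin{itemize}
\item[(C1)] Given the root vector, $\log\sum_\alpha w_\alpha e^{F(\alpha)}-F_0$ has mean zero. Its first absolute moment is bounded in terms of $\zeta$ only.
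\item[(C2)] Sample $\alpha^1,\alpha^2$ independently with weights proportional to $w_\alpha e^{F(\alpha)}$, and average over all randomness. Then $t_{\alpha^1\wedge\alpha^2}$ has law $\zeta$. Given $\alpha^1\wedge\alpha^2=j$, the root vector has its original law, and along each path the vector at depth $i+1$ has conditional density $e^{\zeta_i(F_{i+1}-F_i)}$ relative to its original law. The two paths agree through depth $j$ and are conditionally independent afterwards.
\end{itemize}

A \emph{real row} on the cascade is a centered Gaussian field $X(\alpha)$ with covariance $\nu^2+t_{\alpha\wedge\alpha'}$.

\begin{lem}\label{rowc} Let $X_1,\dots,X_n$ be independent real rows and $F=-\frac\tau2\sum_iX_i^2$. Then $\E F_0=-n\tau\Gamma(\zeta)/2$. Under the law in (C2), given $\alpha^1\wedge\alpha^2=j$, the pairs $(X_i(\alpha^1),X_i(\alpha^2))$ are independent and centered, with
$$\E X_i(\alpha^1)X_i(\alpha^2)=s(t_j),\qquad \E X_i(\alpha^1)^2=s(\rho).$$
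\end{lem}
\begin{pf} The recursion is additive over the rows and the densities factorize, so take $n=1$. Let $x_j$ be the sum of the increments of $X$ through depth $j$, and let $h_j=h(t_j)$. Backward induction with a Gaussian integral gives
$$F_j=-\frac{\tau x_j^2}{2h_j}-\frac\tau2\int_{t_j}^\rho\frac1h.$$
Since $x_0$ has variance $\nu^2$, the first claim follows. Under the tilted transition, $x_{j+1}/h_{j+1}$ has conditional mean $x_j/h_j$ and conditional variance
$$\frac{t_{j+1}-t_j}{h_jh_{j+1}}=s(t_{j+1})-s(t_j).$$
Thus $x_j/h_j$ is a centered martingale with second moment $s(t_j)$. Its final value is $X$, because $h_k=1$. \end{pf}

\subsection{Limits of Gibbs Measures}

Consider a sequence of random probability measures on finite subsets of $\Sp_M$. Let $\langle\cdot\rangle$ denote the average over independent samples ${\bf v}^1,{\bf v}^2,\dots$, and put
$$Q_{ij}=({\bf v}^i)^*{\bf v}^j/M,\qquad R_{ij}=\re Q_{ij}.$$
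The leading $n\times n$ blocks are denoted by $Q^n$ and $R^n$. We call the sequence \emph{regular with law $\zeta$} if the array $Q$ converges in distribution under $\E\langle\cdot\rangle$, and in the limit $R_{12}$ has law $\zeta$ and the Ghirlanda--Guerra identities hold:
\begin{equation}\label{GG}
\E f(Q^n)\chi(R_{1,n+1})=\frac1n\E f(Q^n)\,\E\chi(R_{12})+\frac1n\sum_{j=2}^n\E f(Q^n)\chi(R_{1j})
\end{equation}
for all $n\ge2$ and all bounded measurable $f,\chi$. We use the following known results.
\begin{itemize}
\item[(G1)] Under (\ref{GG}), $\zeta$ is supported on $[0,\rho]$, and $R_{12}\ge\min(R_{13},R_{23})$ almost surely. The law of $R$ is the weak limit of the laws of the arrays $(t_{\alpha^i\wedge\alpha^j})$ sampled from the cascades of any discrete measures converging to $\zeta$ (\cite{Ultra}, \cite[Ch.~2]{Book}).
\item[(G2)] Add to a random Hamiltonian the independent perturbation
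$$H^{\rm p}_M({\bf v})=M^{3/8}\sum_{p\ge1}2^{-p}b_p\,g_p({\bf v}),$$
where the $g_p$ are independent centered Gaussian fields with covariance $(R_{12}/\rho)^p$. Suppose the log partition function has mean absolute deviation $O(\sqrt M)$, uniformly in ${\bf b}\in[0,3]^{\mathbb N}$. Then for monomials $f$ and $\chi$, the absolute error in (\ref{GG}), averaged over i.i.d.\ $b_p$ uniform on $[1,2]$, tends to zero. The convergence is uniform over Hamiltonians obeying the same deviation bound \cite[Sec.~3.2]{Book}.
\end{itemize}
The proof of (G2) uses only the constant norm of the configurations, the concentration of $g_p({\bf v}^1)$, and Gaussian integration by parts. It therefore applies to any bounded function $f$ of the $n$ samples. By (G2) and compactness, from any sets of parameters ${\bf b}$ with probability bounded away from zero we can select values for which a subsequence is regular. The perturbation changes the expected log partition function by $O(M^{3/4})$.

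\begin{lem}\label{imag} In the limit of a regular sequence, $\im Q_{12}=0$ almost surely.
\end{lem}
\begin{pf} Condition on $Q^n$, and let $t\le t'\le\rho$. By ultrametricity, the intersection of $\{R_{i,n+1}\ge t\}$ and $\{R_{j,n+1}\ge t'\}$ equals the second event if $R_{ij}\ge t$, and is empty otherwise. By (\ref{GG}), the conditional probabilities of these events depend only on $R^n$. Hence so does the conditional law of $(R_{i,n+1})_{i\le n}$. By induction and symmetry, there is a function $\iota$ with
$$\E[(\im Q_{ij})^2\mid R^n]=\iota(R_{ij})\qquad\textrm{for all }i<j\le n.$$

Suppose that $\zeta(\iota\ge\eta)>0$ for some $\eta>0$. Given $\eps>0$, choose $B\subset\{\iota\ge\eta\}$ of diameter at most $\eps$ with $\zeta(B)>0$. Let $A_n$ be the event that all off-diagonal entries of $R^n$ lie in $B$. By (\ref{GG}) and a union bound, ${\mathbb P}(A_{n+1})\ge\zeta(B){\mathbb P}(A_n)$. Thus ${\mathbb P}(A_n)>0$ for all $n$.

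On $A_n$, the matrix $R^n$ is within operator norm $\rho+n\eps$ of a constant matrix. Write $Q_{ij}={\bf p}_i^*{\bf p}_j$, and let ${\bf p}$ be the average of the ${\bf p}_i$. It follows that
$$\sum_j\big(\re{\bf z}^*({\bf p}_j-{\bf p})\big)^2\le(\rho+n\eps)\|{\bf z}\|^2$$
for every ${\bf z}$. Multiplying ${\bf z}$ by $\sqrt{-1}$ gives the same bound for imaginary parts. Since $\im Q_{ij}=\im{\bf p}_i^*({\bf p}_j-{\bf p})+\im({\bf p}_i-{\bf p})^*{\bf p}$, we obtain $\sum_{i,j}(\im Q_{ij})^2\le4n\rho(\rho+n\eps)$ on $A_n$. Taking conditional expectations and letting $n\to\infty$ gives $\eta\le4\rho\eps$. This is false for small $\eps$. \end{pf}

We also need the usual continuity principle (compare \cite[Sec.~1.3]{Book}). Let $W({\bf v})>0$ be random weights. Suppose that $(W({\bf v}^i))_{i\ge1}$ converges in distribution under $\E\langle\cdot\rangle$, and that $\E\langle W^2+\log^2W\rangle$ is bounded. The samples are conditionally i.i.d., so $\langle W\rangle$ converges in distribution. Since $\langle\log W\rangle\le\log\langle W\rangle\le\langle W\rangle$, the quantity $\E\log\langle W\rangle$ also converges, and its limit depends only on the limiting law of the sequence. If $W$ is a continuous function of a conditionally Gaussian field, that law is determined by the limiting covariance array.

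\begin{lem}\label{rowl} Consider a regular sequence with law $\zeta$, and two new independent rows $r_1,r_2$. The rows may be normalized by $\sqrt{M+O(1)}$ instead of $\sqrt M$.
\begin{itemize}
\item[(a)] $\E\log\langle e^{-\tau|r_1|^2/2}\rangle\to-\vartheta\tau\Gamma(\zeta)/2$.
\item[(b)] Let $\langle\cdot\rangle'$ be the measure tilted by $W=e^{-\tau(|r_1|^2+|r_2|^2)/2}$. Under $\E\langle\cdot\rangle'$, the law of $R_{12}$ tends to $\zeta$. For $j\in\{1,2\}$, the variables $\Delta_i=\overline{r_i({\bf v}^1)}\,r_i({\bf v}^j)-\vartheta s_\zeta(R_{1j})$ satisfy
$$\E\langle\Delta_1\overline{\Delta_2}\rangle'\to0,\qquad \E\langle|\Delta_1|^2\rangle'=O(1).$$
\end{itemize}
\end{lem}
\begin{pf} By Lemma \ref{imag}, each row is in the limit a collection of $\vartheta$ independent real fields with covariance $\nu^2+R$. For a cascade, the asserted limits hold as equalities, by (C1), (C2) and Lemma \ref{rowc}. Approximate $\zeta$ by discrete measures as in (G1). Then $\Gamma$ converges and $s$ converges uniformly, so (a) follows from the continuity principle.

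A tilted average in (b) has the form $\langle fW({\bf v}^1)W({\bf v}^2)\rangle/\langle W\rangle^2$. Its numerator and denominator are bounded, and their joint moments are expectations of continuous functions of finite overlap arrays. The denominator is bounded away from zero in probability, by Jensen's inequality. Hence the ratio has the same limiting law as along the approximating cascades. Finally, $W$ is a decreasing function of $Y=|r_1|^2+|r_2|^2$, so $\langle Y^p\rangle'\le\langle Y^p\rangle$ for all $p\ge1$. This gives uniform integrability and the last bound. \end{pf}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

\begin{lem}\label{guerra} Let $V_M\subset\Sp_M$ be non-empty finite sets with $\log|V_M|=O(M)$. For every $\theta\in\Theta_\rho$,
$$\E\Mn(V_M)\ge\C(\theta)-\frac{2}{\omega M}\T_\theta f_{V_M}-o(1).$$
\end{lem}
\begin{pf} If $\rho=0$, then $V_M=\{{\bf 0}\}$ and $\E\Mn(V_M)=\C(\theta)=\nu^2$. Let $\rho>0$. By Lemma \ref{Tprop}(b), we may assume $0<\theta_0<\dots<\theta_{k-1}$. For $\tau>\theta_{k-1}$, the function $\theta/\tau$ defines a discrete measure $\zeta$.

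On its cascade, let ${\bf Z}(\alpha)\in\F^M$ have independent real coordinates, each a centered Gaussian field with covariance $\omega s(t_{\alpha\wedge\alpha'})$. For $\sigma\in[0,1]$, let $N_\sigma$ be Poisson with mean $\sigma N$, and put
$$\Xi(\sigma)=\E\log\sum_{{\bf v}\in V_M}\sum_\alpha w_\alpha\exp\Big(-\frac\tau2\sum_{i\le N_\sigma}|r_i({\bf v})|^2+\tau\sqrt{1-\sigma}\,\re{\bf Z}(\alpha)^*{\bf v}+H_M^{\rm p}({\bf v})\Big).$$

The deviation bound in (G2) holds uniformly in $\sigma$. Indeed, the cascade and the non-root Gaussian vectors contribute $O(1)$, by (C1). The other Gaussian variables contribute $O(\sqrt M)$ by the Poincar\'e inequality, since the gradient of the exponent is $O(\sqrt M+\|{\bf G}\|_{\rm op}+\|{\bf g}\|)$ uniformly in ${\bf v}$. One extra row changes the conditional mean by at most $\vartheta\tau(\nu^2+\rho)/2$, so $N_\sigma$ also contributes $O(\sqrt M)$.

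Differentiating the Poisson law and integrating by parts in ${\bf Z}$ gives, with $r_0$ a new row,
$$\Xi'(\sigma)=N\,\E\log\big\langle e^{-\tau|r_0|^2/2}\big\rangle-\frac{\tau^2\omega M}2\Big(\rho s(\rho)-\E\big\langle R_{12}\,s(t_{\alpha^1\wedge\alpha^2})\big\rangle\Big).$$
Take any values $(\sigma_M,{\bf b}_M)$ along which the marginal measures of ${\bf v}$ are regular, with law $\tilde\zeta$. By (C2), $t_{\alpha^1\wedge\alpha^2}$ has law $\zeta$. Since $s$ is increasing, the rearrangement inequality bounds the last expectation by $\int\tilde q\,s(q)+o(1)$. Lemmas \ref{rowl}(a) and \ref{convex}, with (\ref{Cid}), now give
$$\limsup\frac{\Xi'(\sigma_M)}{\omega M}\le-\frac\tau2\Big[\Gamma(\tilde\zeta)+\tau\rho s(\rho)-\tau\int_0^1\tilde q\,s(q)\Big]\le-\frac\tau2\,\C(\theta).$$

The same bound holds for the average of $\Xi'/(\omega M)$ over $(\sigma,{\bf b})$. Otherwise, since this quantity is bounded, it would exceed the bound by a fixed amount on sets of probability bounded away from zero. From these sets we could select a regular subsequence, which is a contradiction.

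At the endpoints,
$$\Xi(0)\le\tau\T_\theta f_{V_M}+\log|V_M|+o(M),\qquad \Xi(1)\ge-\frac{\tau\vartheta N}2\,\E\Mn(V_M)-o(M),$$
where the first bound uses (C1). This proves the lemma up to an error $2\log|V_M|/(\tau\omega M)$, and $\tau$ is arbitrarily large. \end{pf}

We now prove the theorem. Fix $\rho\in S$, and choose $\theta$ and $\lambda$ such that
\begin{equation}\label{choice}
\C(\theta)-\frac2\omega\Big(\E\,\T_\theta f_\lambda(\cdot\,;U,\Lambda)+\lambda_0\rho+\lambda_1\kappa-\lambda_2d\Big)>E'.
\end{equation}
Taking $a=u-z/(2\lambda_0)$ in (\ref{term}) shows that $f_\lambda\ge|z|^2/(4\lambda_0)-K(1+|u|+|z|)$. After a slight increase of $\lambda_0$, which preserves (\ref{choice}), we may therefore assume that $\T_\theta(|z|^2/(4\lambda_0))$ is finite. We also have
$$\re\bar zu-\lambda_0|u|^2\le f_\lambda(z;u,\ell)\le\frac{|z|^2}{4\lambda_0}+\lambda_2\ell.$$
By dominated convergence, $\T_\theta f_\lambda(\cdot\,;u,\ell)$ is continuous in $(u,\ell)$, and it is $O(1+|u|^2+\ell)$. By Assumption A, its average over the coordinates tends to $\E\,\T_\theta f_\lambda(\cdot\,;U,\Lambda)$.

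Let $V$ be the set of ${\bf v}={\bf u}-\sqrt M\hat{\bf x}$ with $\hat{\bf x}$ admissible and $|\|{\bf v}\|^2/M-\rho|\le\eps$. We may assume that it is non-empty. By (\ref{term}),
$$f_V({\bf z})\le\sum_if_\lambda(z_i;u_i,\ell_i)+M\big(\lambda_0(\rho+\eps)+\lambda_1\kappa-\lambda_2d\big).$$
Project $V$ radially onto $\Sp_M$, and let $V_M$ be a $\sqrt{\eps M}$-net of the image with $\log|V_M|=O(M)$. Its Hausdorff distance from $V$ is at most $2\sqrt{\eps M}$. Lemmas \ref{guerra} and \ref{Tprop}(a), inequality (\ref{choice}) and concentration show that $\Mn(V)\ge E'$ with overwhelming probability, provided $\eps=\eps(\rho)$ is small. Finitely many of the intervals $(\rho-\eps,\rho+\eps)$ cover $S$, and the theorem follows. \hfill$\blacksquare$

\section{Proofs of Converses}\label{sec:conv}

\subsection{Adding Columns and Measurements}

We first prove the reverse of Lemma \ref{guerra} for product sets.

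\begin{lem}\label{cavity} Let $T\subset\Sp_m$ be finite and non-empty, and let $V_M=T^{\lfloor M/m\rfloor}\times\{{\bf 0}\}\subset\F^M$. For every $\tau>0$,
$$\limsup_{M\to\infty}\E\Mn(V_M)\le\sup_{\theta\in\Theta_\rho,\ \theta\le\tau}\Big\{\C(\theta)-\frac2{\omega m}\T_\theta f_T\Big\}+\frac{2\tau^{-1}\log|T|+\vartheta(\nu^2+\rho)}{\omega m}.$$
\end{lem}
\begin{pf} The case $\rho=0$ is again trivial. Adding $o(M)$ rows changes $\E\Mn$ by $o(1)$, as one sees by evaluating at the old minimizer. We may therefore assume that $m$ divides $M$ and that $N=N(M)=\lfloor\omega M/\vartheta\rfloor$. Put
$$\Phi_M({\bf b})=\E\log\sum_{{\bf v}\in V_M}\exp\Big(-\frac\tau2\|{\bf r}({\bf v})\|^2+H^{\rm p}_M({\bf v})\Big).$$
We will bound $\Phi_{M+m}-\Phi_M$ from below.

\emph{Step 1: a common base system.} Let $\langle\cdot\rangle$ be the Gibbs measure on $V_M$ with perturbation $H^{\rm p}_M$ and with ${\bf r}$ replaced by
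$${\bf r}^\circ({\bf v})={\bf Gv}/\sqrt{M+m}+\nu{\bf g}.$$
Let ${\bf G}'$ and ${\bf G}''$ be independent standard matrices of sizes $N\times m$ and $N\times M$. In distribution, the system of size $M$ has residual ${\bf r}^\circ({\bf v})+\xi''({\bf v})$. The first $N$ rows of the system of size $M+m$ at $({\bf v},{\bf e})\in V_M\times T$ are ${\bf r}^\circ({\bf v})+\xi'({\bf e})$. Here
$$\xi'({\bf e})=\frac{{\bf G}'{\bf e}}{\sqrt{M+m}},\qquad \xi''({\bf v})=\sqrt{\frac m{M(M+m)}}\,{\bf G}''{\bf v}.$$
The larger system has $n=N(M+m)-N(M)$ further rows $\tilde r_i({\bf v},{\bf e})$, and $|\vartheta n-\omega m|\le\vartheta$. The covariances of $H^{\rm p}_{M+m}({\bf v},{\bf e})$ and $H^{\rm p}_M({\bf v})$ differ by $O(M^{-1/4})$. By Gaussian interpolation, replacing the former by the latter costs $o(1)$.

Define
$${\bf Z}({\bf v})=\frac{{\bf G}'^*{\bf r}^\circ({\bf v})}{\sqrt{M+m}},\qquad Y({\bf v})=\re{\bf r}^\circ({\bf v})^*\xi''({\bf v}).$$
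Expanding the squares, we obtain
\begin{align}
\Phi_{M+m}-\Phi_M={}&\E\log\Big\langle\sum_{{\bf e}\in T}\exp\Big(-\tau\re{\bf Z}({\bf v})^*{\bf e}-\frac\tau2\|\xi'({\bf e})\|^2-\frac\tau2\sum_{i\le n}|\tilde r_i({\bf v},{\bf e})|^2\Big)\Big\rangle\nonumber\\
&-\E\log\Big\langle\exp\Big(-\tau Y({\bf v})-\frac\tau2\|\xi''({\bf v})\|^2\Big)\Big\rangle+o(1).\label{incr}
\end{align}
Given the base system, ${\bf Z}$ and $Y$ are centered Gaussian fields. Their covariances are determined by $Q$ and by
$$S_{ij}={\bf r}^\circ({\bf v}^i)^*{\bf r}^\circ({\bf v}^j)/(M+m),$$
which is bounded on ${\cal E}_0$. The complement of ${\cal E}_0$ contributes $o(1)$ to (\ref{incr}). On ${\cal E}_0$, both weights in (\ref{incr}) satisfy the moment bounds of the continuity principle. In particular, (\ref{incr}) is bounded uniformly in ${\bf b}$.

By the Poincar\'e inequality, (G2) applies to the base system, and also to the base system with two rows deleted. Given $\eta>0$, we can therefore choose a subsequence and parameters ${\bf b}_M$ with three properties: $n$ is constant, both systems are regular, and (\ref{incr}) is at most $\liminf_M\E_{\bf b}(\Phi_{M+m}-\Phi_M)+\eta$.

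\emph{Step 2: the overlap of the residuals.} Apply Lemma \ref{rowl}(b) to the system with two rows deleted. The tilted measure is the base system, so the two systems have the same law $\zeta$. The rows of the base system are exchangeable. Hence, with $\Delta_i$ defined from ${\bf r}^\circ$,
$$\E\Big\langle\Big|\frac1N\sum_{i\le N}\Delta_i\Big|^2\Big\rangle=\frac1N\E\langle|\Delta_1|^2\rangle+\frac{N-1}N\E\langle\Delta_1\overline{\Delta_2}\rangle\to0.$$
It follows that $S_{ij}-\omega s_\zeta(R_{ij})\to0$ in probability, for $i=j$ as well as for $i\ne j$.

\emph{Step 3: the limit.} By Step 2 and Lemma \ref{imag}, the limiting covariances, given the array $R$, are as follows.
\begin{itemize}
\item The real coordinates of ${\bf Z}$ are independent, with covariance $\omega s_\zeta(R)$.
\item The new rows give $\vartheta n$ further independent real fields with covariance $\nu^2+R$. Their dependence on ${\bf e}$ vanishes.
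\item The field $Y$ has covariance $m\,\re(S_{ij}\overline{Q_{ij}})\to m\omega R_{ij}s_\zeta(R_{ij})$.
\end{itemize}
Both $\|\xi'({\bf e})\|^2$ and $\|\xi''({\bf v})\|^2$ tend to $\omega m\rho$ in probability under $\E\langle\cdot\rangle$, so their contributions cancel.

By (G1) and the continuity principle, the limit of (\ref{incr}) is also the limit of the corresponding expressions on the cascades of discrete measures $\zeta'\to\zeta$. Let $\theta$ and $s$ be the functions associated with $\zeta'$. By (C1), Lemma \ref{rowc} and the symmetry of ${\bf Z}$, the cascade expression equals
$$\tau\,\T_\theta\Big(\frac1\tau\log\sum_{{\bf e}\in T}e^{\tau\re{\bf z}^*{\bf e}}\Big)-\frac{\tau\vartheta n}2\Gamma(\zeta')-\frac{\tau\omega m}2\int_0^\rho\theta\,d(ts(t)).$$
The function in the first term is at least $f_T$. Using (\ref{Cid}) and letting $\eta\to0$, we get
$$\liminf_M\E_{\bf b}(\Phi_{M+m}-\Phi_M)\ge\inf_{\theta\le\tau}\Big\{\tau\T_\theta f_T-\frac{\tau\omega m}2\C(\theta)\Big\}-\frac{\tau\vartheta(\nu^2+\rho)}2.$$
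Summing the increments gives the same lower bound for $\liminf m\,\E_{\bf b}\Phi_M/M$. On the other hand,
$$\Phi_M\le\frac Mm\log|T|-\frac{\tau\vartheta N}2\E\Mn(V_M)+o(M).$$
The two inequalities prove the lemma. \end{pf}

\subsection{Separating the Constraints}

For ${\bf c}=(c_0,c_1,c_2)\in{\mathbb R}^3$ and $\eps>0$, let $V_M({\bf c},\eps)$ be the set of ${\bf v}\in\F^M$ for which some ${\bf a}\in\F^M$ satisfies
$$\Big|\frac{\|{\bf v}\|^2}M-c_0\Big|\le\eps,\quad\ \|{\bf v}-({\bf u}-{\bf a})\|\le\eps\sqrt M,\quad\ \frac1M\sum_i\phi(a_i)\le c_1+\eps,\quad\ D({\bf a})\ge c_2-\eps.$$

These sets contain large product sets. By Assumption A, the empirical laws of $(u_i,\sqrt{\ell_i})$ converge in quadratic Wasserstein distance. Fix a large $m$, repeat the pairs $(u_i,\ell_i)$ of the signal of length $m$ a total of $\lfloor M/m\rfloor$ times, and pad with zeros. For large $M$, some permutation $({\bf u}',\ell')$ of the result satisfies $\|{\bf u}-{\bf u}'\|\le\eps\sqrt M$ and $\sum_i|\ell_i-\ell'_i|\le\eps M$. Thus, up to a permutation of the coordinates,
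\begin{equation}\label{tile}
V_m({\bf c},\eps)^{\lfloor M/m\rfloor}\times\{{\bf 0}\}\subset V_M({\bf c},3\eps).
\end{equation}
Similarly, we may fill a fraction $p$ of the coordinates with copies of $V_{m'}({\bf c}',\eps)$ and the rest with copies of $V_{m''}({\bf c}'',\eps)$, where $m'$ and $m''$ are large. The product is contained in $V_M(p{\bf c}'+(1-p){\bf c}'',3\eps)$.

The next lemma adapts the duality argument of \cite{Potts}. We put $\T_\theta f_\emptyset=-\infty$.

\begin{lem}\label{dual} For $\theta\in\Theta_\rho$ and $\eps>0$,
$$\liminf_{M\to\infty}\frac1M\T_\theta f_{V_M((\rho,\kappa,d),\eps)}\ge\Psi_\theta.$$
\end{lem}
\begin{pf} Keep the operator $\T_\theta$ fixed, and define
$$\Upsilon({\bf c})=\lim_{\eps\downarrow0}\limsup_{M\to\infty}\frac1M\T_\theta f_{V_M({\bf c},\eps)}.$$
By (\ref{tile}) and additivity, the $\limsup$ may be replaced by $\liminf$. By the version with two kinds of blocks, $\Upsilon$ is concave. It is upper semicontinuous by construction, and it is nowhere $+\infty$ by Lemma \ref{Tprop}(a). The choice ${\bf a}={\bf 0}$ shows that it is finite somewhere. Hence $\Upsilon$ is the infimum of its affine majorants.

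Write such a majorant as $A+\lambda\cdot{\bf c}$, where $\lambda\cdot{\bf c}=\lambda_0c_0+\lambda_1c_1-\lambda_2c_2$. Since $\Upsilon$ is non-decreasing in $c_1$ and non-increasing in $c_2$, we have $\lambda_1,\lambda_2\ge0$. It suffices to show that $\lambda_0>0$ and $\E\,\T_\theta f_\lambda(\cdot\,;U,\Lambda)\le A$.

Let $f^B_\lambda$ be defined by (\ref{term}) with the supremum restricted to $|a|\le B$. For vectors with all $|a_i|\le B$, the triple
$$\Big(\frac1M\|{\bf u}-{\bf a}\|^2,\ \frac1M\sum_i\phi(a_i),\ D({\bf a})\Big)$$
stays in a compact set. Given $\eta>0$, cover this set by finitely many cubes, with centers ${\bf c}$ and half-widths $\eps_{\bf c}\le\eta$, such that
$$\limsup_M\frac1M\T_\theta f_{V_M({\bf c},\eps_{\bf c})}\le A+\lambda\cdot{\bf c}+\eta.$$
Then
$$\sum_if^B_\lambda(z_i;u_i,\ell_i)\le\max_{\bf c}\big\{f_{V_M({\bf c},\eps_{\bf c})}({\bf z})-M\lambda\cdot{\bf c}\big\}+O(\eta)M.$$
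Apply $\T_\theta$ and Lemma \ref{Tprop}(c). The function $\T_\theta f^B_\lambda(\cdot\,;u,\ell)$ is continuous and $O(1+|u|^2+\ell)$. Letting $M\to\infty$ and then $\eta\to0$ therefore gives $\E\,\T_\theta f^B_\lambda(\cdot\,;U,\Lambda)\le A$.

By monotone convergence, this also holds for $B=\infty$. If $\lambda_0\le0$, the supremum in (\ref{term}) is infinite for all large $|z|$, because $\phi$ grows at most linearly. Since $s(\rho)>0$, that contradicts the bound just obtained. \end{pf}

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

Choose $\rho\in S$ with $E(\rho)<E'$. Then $\Psi_\theta>-\infty$ for every $\theta\in\Theta_\rho$. Let ${\bf c}=(\rho,\kappa,d)$, let $\eta>0$ be small, and put $\eps=\eta^2$. The implied constants below do not depend on $\eta$.

Every subset of $\Sp_m$ has an $\eta\sqrt m$-net with at most $(1+2\sqrt\rho/\eta)^{\vartheta m}$ points. Choose $\tau$ so large that $\log|T|\le\eta\tau m$ for all such nets $T$. By Lemma \ref{Tprop}(b), there is a finite family $\Theta'\subset\Theta_\rho$ such that the supremum in Lemma \ref{cavity} exceeds the maximum over $\Theta'$ by at most $\eta$, for all $m$ and all $T\subset\Sp_m$.

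By Lemma \ref{dual}, we can fix $m\ge1/\eta$ so large that (\ref{tile}) holds and
$$\T_\theta f_{V_m({\bf c},\eps)}\ge m(\Psi_\theta-\eta)\qquad\textrm{for all }\theta\in\Theta'.$$
Let $T$ be a net, as above, of the radial projection of $V_m({\bf c},\eps)$ onto $\Sp_m$. Lemmas \ref{cavity} and \ref{Tprop}(a) give
$$\limsup_M\E\Mn\big(T^{\lfloor M/m\rfloor}\times\{{\bf 0}\}\big)\le E(\rho)+O(\eta).$$
By (\ref{tile}) and concentration, $\Mn(V_M({\bf c},3\eps))\le E(\rho)+O(\eta)$ with overwhelming probability.

It remains to meet the constraints exactly. Take ${\bf v}\in V_M({\bf c},3\eps)$ with its associated ${\bf a}$, so that $\|{\bf a}\|^2=O(M)$. Form ${\bf a}'$ by setting each entry of ${\bf a}$ to zero independently with probability $\eta$. For small $\eta$, the expected cost per coordinate and the expected loss are respectively
$$\textrm{at most }(1-\eta)(\kappa+3\eta^2)<\kappa,\qquad\textrm{at least }(1-\eta)(d-3\eta^2)+\eta>d.$$
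Both quantities have variance $o(1)$. This is because $\sum_i\phi(a_i)^2=O(M)$, and because Assumption A gives $\max_i\ell_i=o(M)$. Also, $\|{\bf a}-{\bf a}'\|^2\le2\eta\|{\bf a}\|^2$ with probability at least $1/2$.

Some outcome therefore gives an admissible $\hat{\bf x}={\bf a}'/\sqrt M$ with $\|{\bf v}-({\bf u}-{\bf a}')\|=O(\sqrt{\eta M})$. Its squared error is $\rho+O(\sqrt\eta)$, which lies in $S$ for small $\eta$. Hence ${\cal R}_M(S)\le E(\rho)+O(\sqrt\eta)\le E'$ with overwhelming probability. \hfill$\blacksquare$

\section{Thresholds for the Decoders}\label{sec:dec}

\subsection{Proof of Corollary \ref{bss}}

For a fixed unit vector ${\bf z}$ and small $c>0$, we have ${\mathbb P}(\|{\bf Az}\|\le2c\sqrt M)\le(Kc)^{\vartheta N}$. The $L$-sparse unit vectors have a $(c/K)$-net of size at most $2^M(3K/c)^{\vartheta L}$. Since $N-L$ is proportional to $M$, a union bound with $c$ small shows that, with overwhelming probability, ${\cal E}_0$ holds and
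\begin{equation}\label{smin}
\|{\bf Az}\|\ge c\sqrt M\|{\bf z}\|\qquad\textrm{whenever }\|{\bf z}\|_0\le L.
\end{equation}
On this event, the least squares coefficient vectors of all sets with $|\J|\le L$ have norm $O(1)$. The minimum in the corollary thus equals both ${\cal R}_M([0,\infty))$ and ${\cal R}_M([0,B])$, for a constant $B$.

The empty set is a candidate, and its residual tends to $\E|U|^2+\nu^2$. Theorem \ref{thm1} therefore shows that $E_*(C,d)<\infty$. Theorem \ref{thm2} shows that $E_*(C,d)\ge0$. The two theorems now give the two sides of the stated bound. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

Let ${\cal I}=\mathrm{supp}({\bf x})$, and call $\J$ \emph{inaccurate} if $|\J|=L$ and $D(\J)\ge d$. The weights vanish outside ${\cal I}$, and $M\ge2L$. Any smaller set can thus be enlarged to size $L$ without changing its loss. By Corollary \ref{bss}, the least residual of an inaccurate set tends to $E_*(C,d)$.

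\begin{lem}\label{mono} The ratio $E_*(C,d)/(1-1/C)$ is non-decreasing in $C>1$.
\end{lem}
\begin{pf} Let $N'/L\to C'\in(1,C)$. Let ${\bf O}$ be an independent, uniformly distributed $N'\times N$ matrix with orthonormal rows. Then $({\bf OA},{\bf Oy})$ is an instance of (\ref{model}) with $N'$ measurements.

Let $\J$ be the best inaccurate set for $({\bf A},{\bf y})$. Its unnormalized residual in the new instance is the squared distance from ${\bf y}$ to $\mathrm{span}({\bf A}_\J)+\ker{\bf O}$. The projection of $\ker{\bf O}$ onto $\mathrm{span}({\bf A}_\J)^\perp$ is a uniformly distributed subspace of dimension $N-N'$ in a space of dimension $N-L$. The unnormalized residual is therefore multiplied by $(N'-L)/(N-L)+o(1)$, in probability. Dividing by $N'-L$ and taking limits proves the claim. \end{pf}

Write $E_0=(1-1/C)\nu^2$. If $C>C_*(d)$, Lemma \ref{mono} gives $E_*(C,d)>E_0$. For $0<\delta<E_*(C,d)-E_0$, with overwhelming probability no inaccurate set is $\delta$-typical. The set ${\cal I}$ is $\delta$-typical with overwhelming probability, by chi-square concentration. This proves the first assertion.

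If $C<C_*(d)$, then $E_*(C,d)\le E_0$. Fix $\delta>0$. With overwhelming probability, some inaccurate set has residual below $E_0+\delta/2$. This residual may be too small to be typical, so we raise it gradually.

Fix a set $\J_0$ of size $L$ disjoint from ${\cal I}$. For each fixed $\J$ of size $L$, the variable $\vartheta N\Res(\J)/(\nu^2+\|{\bf x}_{{\cal I}\setminus\J}\|^2)$ is chi-square with $\vartheta(N-L)$ degrees of freedom. For small $\eps>0$, a union bound therefore shows that, with overwhelming probability,
\begin{equation}\label{end}
\Res(\J)>E_0-\delta/2\qquad\textrm{whenever }|\J|=L\textrm{ and }|\J\setminus\J_0|\le\eps M.
\end{equation}

Start from the inaccurate set found above. While $|\J\setminus\J_0|>\eps M$, remove the index in $\J\setminus\J_0$ whose least squares coefficient is smallest in modulus, and insert an index from $\J_0\setminus\J$. The set stays inaccurate, because its intersection with ${\cal I}$ cannot grow. By (\ref{smin}), the removed coefficient is $O((\eps M)^{-1/2})$. Every column has norm $O(\sqrt M)$, so each exchange increases the residual by at most $o(1)$.

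By (\ref{end}), some set along this path has residual above $E_0-\delta/2$. The first such set is either the initial one or has residual at most $E_0-\delta/2+o(1)$. In both cases it is $\delta$-typical for large $M$, and the decoder is in error. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh, ``Shannon-theoretic limits on noisy compressive sampling,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{AT0} M. Ak\c{c}akaya and V. Tarokh, ``Performance bounds on sparse representations using redundant frames,'' arXiv:cs/0703045.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, ``Extended variational principle for the Sherrington--Kirkpatrick spin-glass model,'' \emph{Phys. Rev. B}, vol. 68, 2003.
\bibitem{AC} A. Auffinger and W.-K. Chen, ``The Parisi formula has a unique minimizer,'' \emph{Comm. Math. Phys.}, vol. 335, 2015.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
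\bibitem{BM} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{BMS} A. Bereyhi, R. R. M\"uller and H. Schulz-Baldes, ``Statistical mechanics of MAP estimation: General replica ansatz,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat, ``Free energy of non-convex multi-species spin glasses with centered Ising spins,'' preprint, 2025.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, ``On the free energy of vector spin glasses with non-convex interactions,'' \emph{Probab. Math. Phys.}, vol. 6, 2025.
\bibitem{FL} S. Franz and M. Leone, ``Replica bounds for optimization problems and diluted spin systems,'' \emph{J. Stat. Phys.}, vol. 111, 2003.
\bibitem{Guerra} F. Guerra, ``Broken replica symmetry bounds in the mean field spin glass model,'' \emph{Comm. Math. Phys.}, vol. 233, 2003.
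\bibitem{Mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol. 2, 2021.
\bibitem{ONOK} T. Obuchi, Y. Nakanishi-Ohno, M. Okada and Y. Kabashima, ``Statistical mechanical analysis of sparse linear regression as a variable selection problem,'' \emph{J. Stat. Mech.}, 2018.
\bibitem{Ultra} D. Panchenko, ``The Parisi ultrametricity conjecture,'' \emph{Ann. of Math.}, vol. 177, 2013.
\bibitem{Book} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Potts} D. Panchenko, ``Free energy in the Potts spin glass,'' \emph{Ann. Probab.}, vol. 46, 2018.
\bibitem{PT} D. Panchenko and M. Talagrand, ``Guerra's interpolation using Derrida--Ruelle cascades,'' arXiv:0708.3641.
\bibitem{RFG} S. Rangan, A. K. Fletcher and V. K. Goyal, ``Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
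\bibitem{RG} G. Reeves and M. Gastpar, ``The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Stojnic} M. Stojnic, ``Fully lifted random duality theory,'' preprint, 2023.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
\bibitem{TBH} P. Tune, S. R. Bhaskaran and S. Hanly, ``Number of measurements in sparse signal recovery,'' arXiv:0904.4525.
\bibitem{Wainwright} M. J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
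\end{thebibliography}

\end{document}
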